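# Sparse Null Bases and Vertex Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse null space basis problem asks for a basis of the null space of a real matrix with as few nonzeros as possible. Coleman and Pothen proved that it is NP-hard. We give a short direct proof. From a graph with $m\ge 2$ edges and vertex cover number $\tau$ we write down a $0$–$1$ matrix whose sparsest null basis has exactly $5m+1+\tau$ nonzeros. The lower bound comes from counting the positive and negative entries of a null vector.

The optimum is attained by a fundamental basis, so the same argument shows that sparsest fundamental null bases are NP-hard to find. When some of the ones are replaced by small primes, both results hold for explicit integer matrices with the weak Haar property.

## 1. Introduction and Overview

Null space methods for constrained optimization need a *null basis* of the constraint matrix $A$, that is, a matrix $N$ whose columns form a basis of $\{z: Az=0\}$. In large problems the basis must be sparse if it is to be stored and used. This leads to the Null Space Problem:

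> **(NSP)** Given a matrix $A$ and a positive integer $k$, find a null basis of $A$ with at most $k$ nonzeros, or report that there is none.

Input matrices are rational, and linear dependence is over the reals. The central complexity result of Coleman and Pothen (1984) is their Sparsest Null Basis Theorem (their Theorem 6.2): (NSP) is NP-hard. Our purpose is to prove this theorem more simply.

Their proof has two stages. Conformal decompositions and matroid theory show that every sparsest basis contains a sparsest nonzero null vector. A reduction from CLIQUE, found independently by Stockmeyer (see McCormick (1983)), then shows that such a vector is hard to find. That reduction specifies only a pattern of nonzeros. Tillmann and Pfetsch (2014) obtained explicit entries by using a Vandermonde block and a bound on the roots of polynomials. The second stage can also be replaced by the theorem of Khachiyan (1995) that detecting a singular maximal square submatrix is NP-complete. His reduction is from SUBSET SUM and needs large numbers.

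Two other proofs treat sparsest bases of the row space, and reach (NSP) by taking orthogonal complements. McCormick (1983, Theorem 3.2.1) gives a reduction from MAX CUT; we rely on Tillmann (2015) for its statement. As we recall the argument, one basis vector encodes the cut. Repeated columns force its multipliers to be $\pm1$, and padding keeps it from interfering with the other vectors. Gottlieb and Neylon (2016) use Kronecker products with a Vandermonde matrix, and obtain a strong inapproximability result that we do not recover.

Our proof shares with the MAX CUT reduction the plan of putting the hard problem into one basis vector. Finding a single sparsest solution of an inhomogeneous system is well known to be hard (see Natarajan (1995)), and our gadget of edges and their endpoints is the familiar one that reduces vertex cover to Steiner tree. What we have not seen before is a matrix in which the *other* basis vectors look after themselves. Each has four nonzeros, and no nonzero null vector has fewer. Hence we need no greedy theorem, determinant, padding, or passage to the row space. The only result assumed in the proof is the following.

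**Theorem 1.1.** *(Karp (1972)) Given a simple graph $G$ and a positive integer $\ell$, it is NP-complete to decide whether some set of at most $\ell$ vertices meets every edge.*

Such a set is a *vertex cover*, and $\tau=\tau(G)$ denotes the least size of one.

We construct the matrix and a sparse null basis in Section 2. In Section 3 we show that this basis is optimal, which completes the proof. The later sections are not needed for it. Section 4 draws consequences for fundamental bases and for non-degenerate matrices, and Section 5 records two standard facts about general matrices.

## 2. A Vertex Cover Model

Let $G$ be a simple graph with $\nu$ vertices and $m\ge2$ edges. We introduce an unknown $x_{ev}$ for each edge $e$ and each endpoint $v$ of $e$, an unknown $y_v$ for each vertex $v$, and one more unknown $s$. Let $A$ be the coefficient matrix of the system

$$x_{eu}+x_{ev}+s=0\qquad\text{for each edge } e=uv,\tag{1}$$

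$$y_v+\sum_{e\ni v}a_{ev}\,x_{ev}=0\qquad\text{for each vertex } v.\tag{2}$$

The coefficients $a_{ev}$ may be any positive numbers. The reader may take them all to be $1$ until Section 4. Observe that *no unknown occurs in two vertex equations, and $s$ occurs in none of them.*

A null basis is *fundamental* if some of its rows form an identity matrix whose order is the number of columns of the basis.

**Lemma 2.1.** *The null space of $A$ has dimension $m+1$. It has a fundamental basis with at most $5m+1+\tau$ nonzeros.*

**Proof:** Fix a vertex cover $C$ of size $\tau$. Name the endpoints of each edge $e$ as $u(e)$ and $v(e)$, with $v(e)\in C$. Call $s$ and the $m$ unknowns $x_{e,u(e)}$ *free*.

Any values of the free unknowns extend to exactly one null vector, since (1) determines each $x_{e,v(e)}$ and then (2) determines each $y_v$. So the dimension is $m+1$. Setting each free unknown in turn to $1$, and the other free unknowns to $0$, gives a fundamental basis.

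When $x_{e,u(e)}=1$, the nonzeros are the four unknowns $x_{e,u(e)}$, $x_{e,v(e)}$, $y_{u(e)}$, $y_{v(e)}$. When $s=1$, they are $s$, the $m$ unknowns $x_{e,v(e)}$, and some of the $y_v$ with $v\in C$. The total is at most $4m+(1+m+\tau)$. ∎

As an example, take the path with edges $e=uv$ and $f=vw$, and the cover $C=\{v\}$. Order the unknowns as $x_{eu},x_{ev},x_{fv},x_{fw},y_u,y_v,y_w,s$. Then

$$A=\begin{pmatrix}1&1&0&0&0&0&0&1\\0&0&1&1&0&0&0&1\\1&0&0&0&1&0&0&0\\0&1&1&0&0&1&0&0\\0&0&0&1&0&0&1&0\end{pmatrix},\qquad
N^T=\begin{pmatrix}1&-1&0&0&-1&1&0&0\\0&0&-1&1&0&1&-1&0\\0&-1&-1&0&0&2&0&1\end{pmatrix}.$$

The basis has $12=5\cdot2+1+1$ nonzeros.

## 3. The Complexity of (NSP)

We now show that no basis does better. Since the coefficients of $A$ are nonnegative, an equation that contains a nonzero unknown must contain another of the opposite sign.

**Lemma 3.1.** *(Sign Lemma) A null vector of $A$ with $s\ne0$ has at least $1+m+\tau$ nonzeros. Every nonzero null vector has at least four.*

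**Proof:** Suppose $s\neq0$. Negating the vector if necessary, assume $s>0$. By (1), each edge $e$ has an endpoint $v$ with $x_{ev}<0$. This gives $m$ negative entries, and the chosen endpoints form a vertex cover. By (2), the equation of each vertex in this cover contains a positive unknown. These unknowns are distinct and differ from $s$, so there are at least $1+\tau$ positive entries. The total is at least $1+m+\tau$, which is at least four because $m\ge2$ and $\tau\ge1$.

Suppose $s=0$ and the vector is nonzero. Some $x_{ev}$ is nonzero, for otherwise (2) makes every $y_v$ zero as well. Write $e=uv$. By (1), $x_{eu}$ is also nonzero. The equations of $u$ and $v$ therefore contain two nonzero unknowns each, and they have no unknown in common. ∎

**Theorem 3.2.** *For every simple graph with $m\ge2$ edges, and all positive $a_{ev}$, a sparsest null basis of $A$ has exactly $5m+1+\tau$ nonzeros. Some sparsest null basis is fundamental.*

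**Proof:** A null basis has $m+1$ columns. One of them has $s\ne0$, because some null vector has $s=1$. By Lemma 3.1, this column has at least $1+m+\tau$ nonzeros, and the other $m$ columns have at least four each. The fundamental basis of Lemma 2.1 attains this bound. ∎

**Theorem 3.3.** *(Sparsest Null Basis Theorem) It is NP-hard to decide whether a given matrix has a null basis with at most $k$ nonzeros. Hence (NSP) is NP-hard. This holds even for $0$–$1$ matrices of full row rank in which every column but one has at most two nonzeros.*

**Proof:** Given $G$ and $\ell$, we may assume that $m\ge2$. Form $A$ with all $a_{ev}=1$, and put $k=5m+1+\ell$. This takes polynomial time. The matrix has $m+\nu$ rows, $2m+\nu+1$ columns, and nullity $m+1$, so it has full row rank. Only the column of $s$ can have more than two nonzeros.

By Theorem 3.2, $A$ has a null basis with at most $k$ nonzeros if and only if $\tau\le\ell$. Now apply Theorem 1.1. ∎

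## 4. Variants of (NSP)

### Fundamental Bases

Let (FNSP) be (NSP) with the basis required to be fundamental. Let (FRSP) ask for a basis of the row space with at most $k$ nonzeros that has the form $(I\;\;B)$, up to a permutation of the columns.

Coleman and Pothen prove that both problems are NP-hard (their Theorems 6.6 and 6.7). They use a separate theorem on fundamental cycles of spanning trees, due to Deo, Prabhu, and Krishnamoorthy (1982). Here no further reduction is needed.

**Theorem 4.1.** *(FNSP) and (FRSP) are NP-hard, even for the $0$–$1$ matrices of Theorem 3.3.*

**Proof:** By Theorem 3.2, the reduction in Theorem 3.3 applies unchanged to (FNSP).

For (FRSP) we use the same correspondence as Coleman and Pothen. The row space and the null space are orthogonal complements. So, for any ordering of the columns of $A$, the rows of $(I\;\;B)$ form a basis of the row space if and only if

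$$\begin{pmatrix}-B\\ I\end{pmatrix}$$

is a null basis. The two identity matrices have orders $m+\nu$ and $m+1$. Hence the least number of nonzeros in (FRSP) is

$$(5m+1+\tau)-(m+1)+(m+\nu)=5m+\nu+\tau.$$

Taking $k=5m+\nu+\ell$ gives the reduction. ∎

### Non-degenerate Matrices

The *matching number* of a matrix is the largest number of nonzeros with no two in the same row or column. A matrix has the *matching property* of Hoffman and McCormick (1982) if the rank of every submatrix equals its matching number. The *weak Haar property* of Coleman and Pothen requires this only of submatrices made of whole columns.

The CLIQUE reduction is designed for matrices that are non-degenerate in this sense. Ours works for them too, with explicit entries.

**Lemma 4.2.** *If the $a_{ev}$ are distinct primes, then $A$ has the matching property.*

**Proof:** Rank never exceeds matching number, since a nonzero determinant has a nonzero term. So it suffices to show that a square submatrix $B$ with a perfect matching is nonsingular.

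Suppose $w^TB=0$ with $w\ne0$. Let $R$ be the set of rows on which $w$ is nonzero, and let $K$ be the set of columns of $B$ with a nonzero in $R$. The matching gives $|K|\ge|R|$. Each column in $K$ has at least two nonzeros in $R$, because it is orthogonal to $w$. Thus $K$ contains no column $y_v$. If it contains the column $x_{ev}$, then the rows $e$ and $v$ are both in $R$, and

$$w_e=-a_{ev}w_v.\tag{3}$$

Form a graph $H$ on $R$ by joining $e$ to $v$ for each column $x_{ev}$ in $K$. If $H$ had a cycle, applying (3) around it would equate the products of two disjoint nonempty sets of primes. So $H$ is a forest, and has at most $|R|-1$ edges. Since $|K|\ge|R|$, it follows that $H$ is connected and that $K$ contains the column $s$.

By (3) and connectedness, $w$ has the same sign on all the edge rows in $R$. There is at least one such row, since $s\in K$. But then $w$ is not orthogonal to the column $s$, a contradiction. ∎

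**Theorem 4.3.** *(NSP), (FNSP), and (FRSP) are NP-hard for integer matrices that have the matching property, and hence the weak Haar property, and whose entries are bounded by a polynomial in the number of columns.*

**Proof:** Let the $a_{ev}$ be the first $2m$ primes. These are $O(m\log m)$, and can be listed in polynomial time. Theorem 3.2 holds for all positive coefficients, so the reductions above remain valid. Lemma 4.2 supplies the matching property. ∎

## 5. Sparsest Null Bases of General Matrices

For completeness we record two facts that follow from the usual exchange argument. Neither is used above, and we claim no novelty for them. In this section $A$ is an arbitrary matrix, and $|z|$ is the number of nonzeros of a vector $z$.

The first is the Optimality Theorem of Coleman and Pothen (their Theorem 4.1). The proof is the standard one for the greedy algorithm (Rado (1957), Edmonds (1971)), applied directly to vectors.

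**Theorem 5.1.** *A null basis is sparsest if and only if its columns can be ordered so that each is a sparsest null vector outside the span of the earlier ones.*

**Proof:** Let $b_1,\dots,b_d$ be a null basis with $|b_1|\le\dots\le|b_d|$. If $g_1,\dots,g_d$ is a null basis ordered as in the statement, then one of $b_1,\dots,b_i$ lies outside the span of $g_1,\dots,g_{i-1}$. So $|g_i|\le|b_i|$ for each $i$, and the $g_i$ form a sparsest basis.

Conversely, suppose the $b_i$ form a sparsest basis. A null vector $z$ outside the span of $b_1,\dots,b_{i-1}$ can replace some $b_j$ with $j\ge i$. So $|z|\ge|b_j|\ge|b_i|$. ∎

The second fact shows that the decision problem of Theorem 3.3 is NP-complete.

**Theorem 5.2.** *For rational $A$, deciding whether there is a null basis with at most $k$ nonzeros is in NP.*

**Proof:** Let $z$ be a column of a sparsest basis, with support $S$. Suppose some null vector supported in $S$ is not a multiple of $z$. Subtracting a multiple of $z$ from it gives a null vector $c\ne0$ whose support is a proper subset of $S$. Scale $c$ to agree with $z$ in one nonzero entry. Then $c$ and $z-c$ are both sparser than $z$, and one of them lies outside the span of the other columns. It could replace $z$, a contradiction.

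So $S$ determines $z$ up to a scalar, and Gaussian elimination produces a nonzero rational multiple of $z$ of polynomial size. These multiples form a sparsest basis, which can be checked to be a null basis with at most $k$ nonzeros in polynomial time. ∎

## 6. Conclusions

The NP-hardness of (NSP) follows from two families of linear equations and a count of signs. The same matrix handles fundamental bases, and a change of coefficients handles non-degenerate matrices.

The CLIQUE proof locates the difficulty in the first step of the greedy algorithm. In our matrices that step is trivial, since the $m$ basis vectors with four nonzeros can be written down at once. All the difficulty lies in the last step, and this is why the proof is short. For the same reason, the argument does not reprove that finding a single sparsest null vector is NP-hard; the theorem on bases does not require that result. Finally, the Sign Lemma uses the ordering of the reals, and we make no claim about finite fields.
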